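# Asymptotically Exact Limits of Sparse Linear Learners on Separable Imbalanced Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online learners for growing feature spaces usually truncate their linear classifier to $k$ features. This paper determines what that budget costs under class imbalance. We consider streams that are fixed in advance, lie in the Euclidean unit ball over $d$ features, and are separable with margin $\gamma\le0.9$, in the range $\gamma^{-2}\ln^2k\ll k\ll\sqrt d/\gamma$. Let $\alpha=(1-\gamma^2)/(16\gamma^2k)$. Up to a factor $1+o(1)$, the best long-run guarantees are: 1) F-measure $2\pi/(2\pi+(1-\pi)\alpha)$ at imbalance ratio $\pi$; 2) weighted error $\min\{c_+,c_-,\alpha(c_+^{1/3}+c_-^{1/3})^3\}$ for class weights $c_\pm$; and 3) weighted hinge loss $\min\{2c_+,2c_-,8\alpha(c_+^{1/2}+c_-^{1/2})^2\}$. The impossibility results hold for all randomized learners that predict with $k$-sparse linear classifiers, even on i.i.d. streams of known distribution. They are matched by a learner that stores a dense vector and samples $k$ features from it. Weighting the $j$th sample by $j^{-1/2}$ improves the standard error guarantee by a factor of four, which is optimal.**

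***Index Terms*—Data streams, F-measure, imbalanced data, lower bounds, online learning, sparsity.**

## I. Introduction

In text filtering, network monitoring and medical screening, new features keep arriving while the class of interest stays rare. A learner for such a stream must keep its model small and raise very few false alarms.

The OLI²DS algorithm of You et al. [1] addresses both needs. It pursues the F-measure through a class-weighted hinge loss, and it truncates the classifier after each update. Its stated bounds on hinge loss and per-class mistakes do not involve the truncation parameter. This leaves open how good the guarantees can be for a classifier that keeps only $k$ features.

Earlier results answer this in part: 1) sparsification by Maurey's argument needs a separator of small $\ell_1$ norm [7]; 2) margin-preserving feature selection uses a budget that grows with the rank or the number of support vectors [8]; and 3) $\ell_2$ sampling [9], [10] with Chebyshev's inequality gives error about $(1-\gamma^2)/(\gamma^2k)$, without showing whether another sparse classifier could do exponentially better.

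We determine the optimal guarantees, including their leading constants. The following contributions concern streams in the unit ball with margin $\gamma\le0.9$, in the range $\gamma^{-2}\ln^2k\ll k\ll\sqrt d/\gamma$.

1) We construct separable distributions on which every $k$-sparse linear classifier has error of order at least $1/(\gamma^2k)$, whatever its features, weights and threshold.
2) We give a matching algorithm, Online Learning with Rank-weighted Sampling (OLRS). With equal class weights, the optimal error is $(1+o(1))(1-\gamma^2)/(4\gamma^2k)$.
3) We show that the optimal weighted error follows a cube-root law in the class weights, while its hinge surrogate follows a square-root law.
4) We determine the optimal F-measure. For fixed $\gamma$ and an unbounded feature space, a fixed F-measure requires $\Theta(1/(\gamma^2\pi))$ features as $\pi\to0$. A nonlinear rule needs only $O(\gamma^{-2}\ln(1/\pi))$.

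## II. Related Work

### A. Sparse Online Learning

Projection followed by truncation is used in online feature selection [2] and in learners for trapezoidal and varying feature spaces [1], [3], [4]. Truncated gradient [5] encourages sparsity without a hard budget. Sketching [6] compresses the weights, with an error controlled by their $\ell_1$ norm.

These works analyze particular update rules. Our lower bounds constrain only the deployed classifier, so they do not depend on the update rule.

### B. Sparsifying Margin Classifiers

Shalev-Shwartz et al. [7] trade accuracy for sparsity when the reference predictor has bounded $\ell_1$ norm. Paul et al. [8] preserve the margin of a finite sample. The closest tool to ours is the $\ell_2$ sampling of Clarkson et al. [9], also used by Hazan and Koren [10]. Averaging $k$ such samples gives the best dimension-free guarantee for sparse linear classifiers that we know of. Chebyshev's inequality is essentially tight for a sample mean [11], so a sharper tail bound for equal weights is not available.

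We keep that sampling distribution and change the averaging. The analysis uses the stopping-time argument of Hoffmann-Jørgensen [12]. Our lower bound builds on the known fact that averaging does not reduce noise with a Pareto tail of index one [13]. We truncate such noise to fit the unit ball.

### C. Imbalance Learning

F-measure maximization reduces to cost-sensitive classification [14]. Kotłowski et al. [15] optimize confusion-matrix metrics online on i.i.d. data and show that vanishing regret can fail on adversarial data. Unequal class margins appear in [16], [17].

In comparison, the obstruction studied here involves no label noise, drift or estimation error.

## III. Problem Settings

### A. Definition Settings

**Definition 1 (Stream).** A stream is a sequence $(x_t,y_t)$, fixed in advance, with $y_t\in\{+1,-1\}$ and $\|x_t\|_2\le1$. Each instance carries an arbitrary finite subset of $d\le\infty$ features, and missing features count as zero. The stream is *$\gamma$-separable* if some unit vector $u$ satisfies $y_t\langle u,x_t\rangle\ge\gamma$ for all $t$. Let $n_y$ count the instances of class $y$ among the first $T$. The stream has *imbalance ratio* $\pi\in(0,1)$ if $n_+/T\to\pi$.

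**Definition 2 (Sparse Learner).** A *$k$-sparse classifier* is a pair $(v,b)$ in which $v$ has at most $k$ nonzero entries. It predicts $+1$ exactly when $\langle v,x\rangle>b$. Its hinge loss is $(1-y(\langle v,x\rangle-b))_+$. A *$k$-sparse learner* chooses such a classifier at each iteration and then observes $(x_t,y_t)$ in full. The choice may depend on the past, on the set of features carried by $x_t$, and on private randomness. Time and memory are unrestricted.

### B. Objectives

Fix a loss. A pair $(\varepsilon_+,\varepsilon_-)$ is *attainable* if some $k$-sparse learner has expected cumulative loss at most $\varepsilon_yn_y+o(T)$ on each class $y$, uniformly over $\gamma$-separable streams. For weights $c_\pm>0$, let
$$R=\inf\{c_+\varepsilon_++c_-\varepsilon_-:\ (\varepsilon_+,\varepsilon_-)\text{ is attainable}\}.$$
We write $R_{01}$ for mistakes and $R_{\rm h}$ for the hinge loss. The objective $c_{10}FN+c_{01}FP$ of [1], taken per instance, corresponds to $c_+=\pi c_{10}$ and $c_-=(1-\pi)c_{01}$.

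For $\beta>0$, the F-measure after $T$ iterations is
$$F_\beta=\frac{(1+\beta^2)TP}{\beta^2n_++TP+FP}.$$
Let $F_\beta^*$ be the supremum of those $f$ for which some $k$-sparse learner has $\liminf_TF_\beta\ge f$ almost surely on every $\gamma$-separable stream of imbalance ratio $\pi$.

Throughout,
$$\sigma^2=1-\gamma^2,\qquad\kappa=\gamma^2k,\qquad\alpha=\frac{\sigma^2}{16\gamma^2k}.$$
Our theorems assume
$$0<\gamma\le0.9,\qquad0<\delta\le\delta_0,\qquad\gamma^2k\ge\frac{\ln^2(ek)}{\delta^8},\qquad d\ge\frac{\gamma^2k^2}{\delta^3},\tag{1}$$
where $\delta_0$ is a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute. The powers of $\delta$ are not optimized.

### C. Challenges

**Challenge I. One distribution must defeat all sparse classifiers.** A classifier can avoid rare large perturbations by using few features. It can average out frequent small ones by using many. The noise must cover every scale within a single norm constraint.

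**Challenge II. Equal weights expose every sample at once.** A perturbation large enough to overturn an equally weighted average does so whichever sample it hits. An optimal learner must limit how many samples are vulnerable to a perturbation of each size.

## IV. OLRS Algorithm

### A. Learning a Direction

Let $\gamma_0=(1-\delta)\gamma$. OLRS stores a dense vector $w_t$, starting from $w_1=0$. Iteration $t$ is an *update iteration* if $y_t\langle w_t,x_t\rangle<\gamma_0$. In that case
$$w_{t+1}=\frac{w_t+\delta\gamma y_tx_t}{\max\{1,\|w_t+\delta\gamma y_tx_t\|_2\}},\tag{2}$$
and otherwise $w_{t+1}=w_t$. This is a standard approximate maximum-margin update in the spirit of [18].

### B. Model Sparsity

Let $\hat w=w_t/\|w_t\|_2$. Draw features $i_1,\dots,i_k$ independently, choosing $i$ with probability $\hat w_i^2$. Given coefficients $a_j\ge0$ that sum to one, set
$$v=\sum_{j=1}^k\frac{a_j}{\hat w_{i_j}}e_{i_j}.\tag{3}$$
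To minimize mistakes, we use
$$a_j=\frac1{S\sqrt j},\qquad S=\sum_{j=1}^kj^{-1/2}.\tag{4}$$
The samples are identically distributed, so unequal coefficients increase the variance. Their benefit lies in the tail. The number of samples vulnerable to a perturbation of size $z$ now grows like $z^2$, which matches the $z^{-2}$ bound on its probability.

### C. Learning From Imbalanced Data Streams

The gap of width $2\gamma$ between the classes is divided into shares $\theta_\pm\ge0$ with $\theta_++\theta_-=1$, by setting
$$b=(1-2\delta)\gamma(\theta_--\theta_+).\tag{5}$$
For weighted error we take $\theta_y\propto c_y^{1/3}$. For the F-measure we take $\theta_-=1$, which requires no knowledge of $\pi$ or $\beta$.

### D. Algorithm Design and Complexity Analysis

**Algorithm 1. OLRS**

```
Input: γ, δ, coefficients a_1,...,a_k, threshold b, scale λ > 0
Initialize: w_1 = 0
for t = 1, 2, ... do
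    Draw v by (3) with fresh randomness (v = 0 if w_t = 0)
    Predict with the classifier (λv, λb)
    Observe (x_t, y_t)
    If y_t<w_t, x_t> < (1-δ)γ, update by (2); otherwise keep w_t
end for
```

With an alias table for sampling, an iteration takes $O(k+|x_t|)$ time, where $|x_t|$ is the number of features carried. Updates take additional time linear in the number of features seen. The memory is also linear in that number, as it is for the per-feature uncertainty vector of [1].

## V. Theoretical Analysis

We first bound the mistakes of OLRS on each class of an arbitrary stream. We then give the optimal weighted error, F-measure and hinge loss on separable streams. Complete proofs are in the Appendix.

For a unit vector $u$, let $\ell_t^*=(1-y_t\langle u,x_t\rangle/\gamma)_+$.

**Lemma 1.** For every stream and unit vector $u$, the number of update iterations up to time $T$ is at most
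$$M=\frac1{\delta^2\gamma^2}+\frac2\delta\sum_{t=1}^T\ell_t^*.$$

The next lemma supplies the factor of four, because $S^2\sim4k$.

**Lemma 2.** Let $\xi_1,\dots,\xi_k$ be i.i.d. with mean zero and variance at most $\sigma_0^2$. Let $g>0$, $0<\delta<1/2$ and $\rho=\sigma_0^2/(Sg)^2$. With the coefficients (4),
$$\Pr\Big(\sum_ja_j\xi_j\ge g\Big)\le\frac\rho{(1-2\delta)^2}+\frac{\rho^2\ln^2(ek)}{\delta^4}.$$

**Theorem 1.** Assume (1), and run OLRS with (4), (5) and $\lambda=1$. On every stream, separable or not, the expected number of mistakes on class $y$ is at most
$$(1+O(\delta))\frac{\alpha\,n_y}{\max\{\theta_y,\delta/2\}^2}+M.\tag{6}$$

Together with the two constant classifiers, this trade-off is optimal for every pair of class weights.

**Theorem 2.** Assume (1). For all $c_\pm>0$,
$$R_{01}=(1\pm O(\delta))\min\Big\{c_+,\ c_-,\ \alpha\big(c_+^{1/3}+c_-^{1/3}\big)^3\Big\}.\tag{7}$$

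The endpoint $\theta_-=1$ is optimal for the F-measure at every imbalance ratio.

**Theorem 3.** Assume (1). For all $\pi\in(0,1)$ and $\beta>0$,
$$F_\beta^*=(1\pm O(\delta))\frac{(1+\beta^2)\pi}{(1+\beta^2)\pi+(1-\pi)\alpha}.\tag{8}$$

**Corollary 1.** Fix $\gamma\in(0,0.9]$, $\beta>0$ and $f\in(0,1)$, and let $d=\infty$. As $\pi\to0$, the least budget with $F_\beta^*\ge f$ is
$$k=(1+o(1))\,\frac f{1-f}\cdot\frac{1-\gamma^2}{16(1+\beta^2)\gamma^2\pi}.$$

The hinge surrogate obeys a different law.

**Theorem 4.** Assume (1). For all $c_\pm>0$,
$$R_{\rm h}=(1\pm O(\delta))\min\Big\{2c_+,\ 2c_-,\ 8\alpha\big(c_+^{1/2}+c_-^{1/2}\big)^2\Big\}.\tag{9}$$

In each of Theorems 2–4, the impossibility half is witnessed by an i.i.d. stream. Its distribution does not depend on the learner, and it can have any prescribed imbalance ratio.

## VI. A Case Study on Truncation in OLI²DS

**Limits on its guarantees.** Our hard streams carry the same features at every iteration. The common feature space of [1] then has confidence one, and OLI²DS with retained proportion $B$ is a $k$-sparse learner with $k=Bd$. The last condition in (1) reads $B\le\delta^{3/2}/(\gamma\sqrt d)$.

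Under (1), any valid bound on its total hinge loss or mistakes must therefore grow linearly in $T$, even on separable streams. No change of costs, step sizes or feature ranking can improve on (7)–(9). Its dynamic costs converge to weights with $c_+=c_-$. For these weights, the optimal surrogate loss is asymptotically four times the optimal weighted error.

Three standard arguments show the role of our assumptions.

**Randomization is necessary.** Suppose that $d$ is finite, $k\le(1-\gamma^2)d$, and the learner is deterministic, as OLI²DS is. Let all features be carried, and let $J$ be the complement of the current support. Present $x=y\mathbf 1_J/\sqrt{|J|}$, with $y$ opposite to the prediction at $\langle v,x\rangle=0$. The learner errs at every iteration, although $\mathbf 1/\sqrt d$ has margin $\sqrt{|J|/d}\ge\gamma$. Since the learner is deterministic, this stream can be fixed in advance.

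**The condition on $d$ is nearly necessary.** Round each $\hat w_i$, independently and without bias, to an adjacent multiple of $2\sqrt d/k$. The expected support is at most $k/2$. Condition on support at most $k$, an event of probability at least $1/2$. Outside update iterations, Hoeffding's inequality bounds the error at threshold zero by $2\exp(-\gamma^2k^2/(8d))$. If $d\le\gamma^2k^2/(16\ln\kappa)$, this is at most $2/\kappa^2$, far below $\alpha$.

**Linearity causes the loss.** Split the sampled features into $m$ groups of size $\lceil16/\gamma^2\rceil$, and form an equally weighted estimate (3) from each. Outside update iterations, each estimate has the wrong sign with probability at most $1/4$, by Chebyshev's inequality. Their majority vote, as in median-of-means estimation [19], errs with probability at most $e^{-m/8}$. Thus $O(\gamma^{-2}\ln(1/\pi))$ features give error at most $\pi^2$ on both classes, and an F-measure tending to one as $\pi\to0$. By Corollary 1, a linear rule needs exponentially more features.

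## VII. Conclusion

For separable streams in the range (1), we determined the optimal weighted error, F-measure and hinge loss of $k$-sparse linear learners up to a factor $1\pm O(\delta)$. In an unbounded feature space, the budget needed for a fixed F-measure is inversely proportional to the frequency of the minority class. The matching learner deploys $k$ features but stores a dense vector. Whether the same constants can be reached while storing only $k$ weights remains open.

## Appendix: Derivations and Proofs

### A. Proof of Lemma 1

The normalization in (2) is the Euclidean projection onto the unit ball, which contains $u$. At an update iteration, therefore,
$$\|w_t-u\|^2-\|w_{t+1}-u\|^2\ge2\delta\gamma\,y_t\langle u-w_t,x_t\rangle-\delta^2\gamma^2\ge\delta^2\gamma^2-2\delta\gamma^2\ell_t^*.$$
Sum over update iterations and use $\|w_1-u\|^2=1$. ∎

### B. Proof of Lemma 2

Let $Y_j=\xi_j/\sqrt j$ and $h=Sg$. The event in question is $\sum_jY_j\ge h$. Since the $\xi_j$ are identically distributed,
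$$\sum_j\Pr\big(Y_j>(1-2\delta)h\big)=\mathbb E\,\#\{j\le k:\xi_1>(1-2\delta)h\sqrt j\}\le\frac{\mathbb E\xi_1^2}{(1-2\delta)^2h^2}\le\frac\rho{(1-2\delta)^2}.$$

Now suppose that all $Y_j\le(1-2\delta)h$ and $\sum_jY_j\ge h$. Let $\tau$ be the first index at which the partial sum reaches $\delta h$. That partial sum is less than $(1-\delta)h$, so $\sum_{j>\tau}Y_j>\delta h$. By independence, this case has probability at most
$$\sum_{n\le k}\Pr(\tau=n)\Pr\Big(\sum_{j>n}Y_j>\delta h\Big).$$
The total variance of the $Y_j$ is at most $\sigma_0^2\ln(ek)$. Chebyshev's inequality bounds each second factor by $\rho\ln(ek)/\delta^2$. Kolmogorov's maximal inequality gives the same bound for $\Pr(\tau\le k)$. ∎

### C. Proof of Theorem 1

The vectors $w_t$ depend only on the stream. Update iterations contribute at most $M$ mistakes. At any other iteration, write $(x,y)=(x_t,y_t)$ and $\mu=y\langle\hat w,x\rangle\ge\gamma_0$.

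The variables $yx_{i_j}/\hat w_{i_j}$ are i.i.d., with mean $\mu$ and second moment at most $\|x\|^2\le1$. Hence
$$y\langle v,x\rangle=\mu-\sum_ja_j\xi_j,\tag{10}$$
where the $\xi_j$ are i.i.d. and centered, with variance at most $\sigma_0^2:=1-\gamma_0^2=(1+O(\delta))\sigma^2$.

By (5), $yb=(1-2\delta)\gamma(1-2\theta_y)$. A mistake therefore implies
$$\sum_ja_j\xi_j\ge\gamma_0-yb=\delta\gamma+2(1-2\delta)\gamma\theta_y=:g.$$
Since $g\ge\delta\gamma$ and $S^2\ge k$, assumption (1) gives $\rho\ln^2(ek)/\delta^4\le\delta^2$. Also $S\ge2(\sqrt k-1)\ge2(1-\delta)\sqrt k$. Lemma 2 now bounds the probability of a mistake by
$$(1+O(\delta))\frac{\sigma^2}{4kg^2}=(1+O(\delta))\,\alpha\Big(\frac{2\gamma}g\Big)^2.$$
Finally, $g\ge2\gamma(1-2\delta)\max\{\theta_y,\delta/2\}$. ∎

### D. The Hard Distributions

We may take $d$ finite, since if $d=\infty$ we can use any finite number of features satisfying (1). Note that $d\ge k$. Put
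$$\eta=\delta^2\gamma,\qquad\gamma'=\gamma+\eta,\qquad s^2=1-\gamma'^2-\delta,\qquad\alpha'=\frac{(1-67\delta)s^2}{16\gamma^2k}=(1-O(\delta))\alpha.$$
Call a random variable $Z$ *admissible* if
$$0\le Z\le4\gamma k,\qquad\mathbb EZ\le\delta\eta,\qquad\mathbb EZ^2\le s^2.$$
Draw independent copies $Z_1,\dots,Z_d$. Set $\zeta=(Z_1,\dots,Z_d)$ if $\sum_iZ_i\le\eta d$ and $\sum_iZ_i^2\le(s^2+\delta)d$, and set $\zeta=0$ otherwise. An instance of class $y$ carries all $d$ features and equals
$$x=y(\gamma'\mathbf 1-\zeta)/\sqrt d.\tag{11}$$
The two classes may use different admissible variables.

**Lemma 3.** Every instance (11) has norm at most one, and margin at least $\gamma$ with respect to $u=\mathbf 1/\sqrt d$. For each $i$ there is an event $G_i$, determined by $(Z_j)_{j\ne i}$, such that $\Pr(G_i)\ge1-66\delta$ and $\zeta=(Z_1,\dots,Z_d)$ on $G_i$.

*Proof.* Since $\zeta\ge0$, we have $\|x\|^2\le\gamma'^2+s^2+\delta=1$. Also $y\langle u,x\rangle\ge\gamma'-\eta=\gamma$.

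Let $G_i$ be the event that
$$\sum_{j\ne i}Z_j\le\eta d/2\quad\text{and}\quad\sum_{j\ne i}Z_j^2\le(s^2+\delta/2)d.$$
The first condition fails with probability at most $2\delta$, by Markov's inequality. Since $\mathbb EZ^4\le16\gamma^2k^2$, Chebyshev's inequality shows that the second fails with probability at most $64\gamma^2k^2/(\delta^2d)\le64\delta$.

By (1), $Z_i\le4\gamma k\le\eta d/2$ and $Z_i^2\le16\delta^3d\le\delta d/2$. So both conditions defining $\zeta$ hold on $G_i$. ∎

For $\theta\in[\kappa^{-1/2}/2,\,1]$, let $z_0=4\gamma k\theta$ and $A=s^2/z_0$. With $U$ uniform on $[0,1]$, define
$$Z^{(\theta)}=\Big(\frac1{z_0}+\frac UA\Big)^{-1},\qquad\text{so that}\qquad\Pr(Z^{(\theta)}>z)=\min\Big\{1,\,A\Big(\frac1z-\frac1{z_0}\Big)_+\Big\}\quad(z>0).$$
This variable is at most $z_0\le4\gamma k$, and its second moment is at most $Az_0=s^2$. Moreover $A\le\gamma/(2\sqrt\kappa)\le\eta$, and
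$$\mathbb EZ^{(\theta)}=A\ln(1+z_0^2/s^2)=O\big(\gamma\ln(ek)/\sqrt\kappa\big)=O(\gamma\delta^4)\le\delta\eta.$$
Thus $Z^{(\theta)}$ is admissible.

**Lemma 4.** Build $\zeta$ from $Z^{(\theta)}$. Let $v$ be $k$-sparse with $\|v\|_1=1$, and let $m=\sum_i(v_i)_+$.

1) If $h<-\eta$, then $\Pr(\langle v,\zeta\rangle>h)\ge1-\delta$.
2) If $h\ge-\eta$ and $m>0$, then with $\varphi=(h+2\eta)/(2\gamma m)$,
$$\Pr(\langle v,\zeta\rangle>h)\ge\alpha'\,\frac{3\theta-2\varphi}{\theta^3}.$$

*Proof.* By Markov's inequality, $\sum_j|v_j|Z_j\le\eta$ with probability at least $1-\delta$. Since $0\le\zeta_j\le Z_j$, this proves the first part.

For the second, let $h'=h+2\eta\ge\eta$. For each $i$ with $v_i>0$, define
$$E_i=\{v_iZ_i>h'\}\cap\Big\{\sum_{j\ne i}|v_j|Z_j\le\eta\Big\}\cap G_i.$$
These events are disjoint because $h'\ge\eta$, and each implies $\langle v,\zeta\rangle>h$. The last two conditions in $E_i$ are independent of $Z_i$ and hold together with probability at least $1-67\delta$.

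Since $Av_i/h'\le1$, we have $\Pr(v_iZ_i>h')\ge A(v_i/h'-1/z_0)$. Summing over at most $k$ indices gives
$$\Pr(\langle v,\zeta\rangle>h)\ge(1-67\delta)A\Big(\frac m{h'}-\frac k{z_0}\Big)=\alpha'\Big(\frac2{\theta\varphi}-\frac1{\theta^2}\Big).$$
Now use $1/\varphi\ge2/\theta-\varphi/\theta^2$. ∎

*From classifiers to learners.* Suppose that, under two class distributions of the form (11), every $k$-sparse classifier has expected class losses $L_\pm$ with $c_+L_++c_-L_-\ge r$. Draw an i.i.d. stream with class probabilities $\pi_+=\pi$ and $\pi_-=1-\pi$.

Each classifier chosen by a learner is independent of the current pair $(x_t,y_t)$. Weighting the losses on class $y$ by $c_y/\pi_y$ therefore gives an expected total of at least $rT$. An attainable pair bounds the same total by $(c_+\varepsilon_++c_-\varepsilon_-)T+o(T)$. Hence $R\ge r$.

### E. Proof of Theorem 2

Let $C=(c_+^{1/3}+c_-^{1/3})^3$ and $\theta_y=(c_y/C)^{1/3}$, so that $\theta_++\theta_-=1$.

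*Upper bound.* The constant classifiers give $c_+$ and $c_-$. On separable streams $M=(\delta\gamma)^{-2}$, so Theorem 1 gives
$$(1+O(\delta))\sum_yc_y\alpha/\theta_y^2=(1+O(\delta))\alpha C.$$

*Lower bound.* If the larger weight exceeds $\kappa^{3/2}$ times the smaller, reduce it to that value. This cannot increase the cost of any classifier. It leaves the minimum in (7) unchanged, because $\alpha\kappa^{3/2}\ge1$. We may thus assume $\theta_\pm\ge\kappa^{-1/2}/2$. Generate class $y$ by (11) from $Z^{(\theta_y)}$.

A classifier with $v=0$ is constant and costs at least $\min\{c_+,c_-\}$. Otherwise, scale $(v,b)$ so that $\|v\|_1=1$, and put
$$V=\sum_iv_i,\qquad m=\frac{1+V}2,\qquad h_y=\gamma'V-yb\sqrt d.$$
Then $\sqrt d\,y(\langle v,x\rangle-b)=h_y-\langle v,\zeta\rangle$. The classifier therefore errs on class $y$ whenever $\langle v,\zeta\rangle>h_y$.

If some $h_y<-\eta$, Lemma 4 gives cost at least $(1-\delta)c_y$. Otherwise $2\gamma'V=h_++h_-\ge-2\eta$, so $m\ge1/4$. Since also $V\le m$, the numbers $\varphi_y=(h_y+2\eta)/(2\gamma m)$ satisfy
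$$\varphi_++\varphi_-=\frac{2\gamma'V+4\eta}{2\gamma m}\le1+9\delta^2.\tag{12}$$
By Lemma 4 and $c_y=C\theta_y^3$, the cost is at least
$$\alpha'C\sum_y(3\theta_y-2\varphi_y)\ge(1-18\delta^2)\alpha'C=(1-O(\delta))\alpha C.\qquad∎$$

### F. Proofs of Theorem 3 and Corollary 1

*Achievability.* Take $\theta_+=0$ and $\theta_-=1$. By the proof of Theorem 1, outside finitely many iterations the mistake probabilities on the two classes are at most
$$\varepsilon_+=O(\alpha/\delta^2)=O(\delta),\qquad\varepsilon_-=(1+O(\delta))\alpha.$$
On a fixed stream, mistakes at different iterations are independent. The strong law of large numbers gives, almost surely,
$$\liminf_TF_\beta\ge\frac{(1+\beta^2)(1-\varepsilon_+)\pi}{(1+\beta^2)\pi+(1-\pi)\varepsilon_-}.$$

*Impossibility.* Generate positives from $Z\equiv0$, so that there is a single positive instance. Generate negatives from $Z^{(1)}$. We claim that every $k$-sparse classifier accepting the positive instance has false-positive rate at least $\alpha'':=(1-18\delta^2)\alpha'$.

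If $v=0$, that rate is one. Otherwise use the notation of the preceding proof. Acceptance means $h_+>0$, so $h_-<2\gamma'V$. If $h_-<-\eta$, the rate is at least $1-\delta\ge\alpha''$. If $h_-\ge-\eta$, then $m\ge1/4$ and $\varphi_-\le1+9\delta^2$, as in (12). Lemma 4 with $\theta=1$ completes the claim.

Run any learner on the i.i.d. stream with ratio $\pi$. Let $r_T$ be the fraction of its first $T$ classifiers that accept the positive instance. The strong law for bounded martingale differences gives, almost surely,
$$n_+/T\to\pi,\qquad TP/T=\pi r_T+o(1),\qquad FP/T\ge(1-\pi)\alpha''r_T-o(1).$$
Consequently,
$$F_\beta\le\frac{(1+\beta^2)\pi r_T}{\beta^2\pi+\big(\pi+(1-\pi)\alpha''\big)r_T}+o(1).$$
The fraction increases with $r_T$, so it is at most its value at $r_T=1$. By Fubini's theorem, the resulting bound on $\limsup_TF_\beta$ holds almost surely on some fixed separable stream of ratio $\pi$. This proves (8).

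For Corollary 1, multiply the leading term of the stated budget by $1+\epsilon$ or $1-\epsilon$, for any fixed $\epsilon\in(0,1)$. As $\pi\to0$, assumption (1) holds with $\delta\to0$. By (8), $F_\beta^*$ tends to a limit above $f$ in the first case and below $f$ in the second. The corollary follows because $F_\beta^*$ is nondecreasing in $k$. ∎

### G. Proof of Theorem 4

Let $D=c_+^{1/2}+c_-^{1/2}$ and $Q=\min\{c_+,c_-,4\alpha D^2\}$. We must show that $R_{\rm h}=(1\pm O(\delta))2Q$.

*Upper bound.* The classifiers $(0,1)$ and $(0,-1)$ give $2c_+$ and $2c_-$. For the third term, put $g_y=\gamma_0\sqrt{c_y}/D$ and run OLRS with
$$a_j=1/k,\qquad b=(g_--g_+)/2,\qquad\lambda=2/\gamma_0.$$
Then $\gamma_0/2-yb=g_y$. Let $\bar\xi$ be the mean of the $\xi_j$ in (10). Outside update iterations, the loss on class $y$ is at most
$$\lambda(\bar\xi-g_y)_+\le\frac{\lambda\bar\xi^2}{4g_y}.$$
Its expectation is at most $\varepsilon_y=\lambda\sigma_0^2/(4kg_y)$, and
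$$\sum_yc_y\varepsilon_y=\frac{\sigma_0^2D^2}{2\gamma_0^2k}=(1+O(\delta))8\alpha D^2.$$
There are at most $(\delta\gamma)^{-2}$ update iterations. Each has expected loss $O(1/\gamma)$, since $\mathbb E|\langle v,x\rangle|\le1$.

*Lower bound.* For $g\in[\delta\gamma,\gamma']$, let $Z$ equal $2kg$ with probability $p=s^2/(2kg)^2$, and zero otherwise. By (1), $\mathbb EZ\le\gamma\delta^7$ and $kp\le\delta$, and $Z$ is admissible.

Let $K$ be any set of $k$ features, and let $\bar\zeta_K$ be the mean of $\zeta$ on $K$. For $i\in K$, the events
$$\{Z_i\ne0\}\cap\{Z_j=0\text{ for all }j\in K\setminus\{i\}\}\cap G_i$$
are disjoint, and each has probability at least $(1-67\delta)p$. Hence
$$\Pr(\bar\zeta_K=2g)\ge(1-67\delta)kp=4\alpha'\gamma^2/g^2.\tag{13}$$

Use this variable for class $y$ with $g_y=\gamma'\sqrt{c_y}/D$. If one of the two values is below $\delta\gamma$, replace it by $0$, use $Z\equiv0$ for that class, and raise the other value to $\gamma'$. The latter grows by a factor of at most $1/(1-\delta)$. In all cases $g_++g_-=\gamma'$, and
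$$c_y\Pr(\bar\zeta_K=2g_y\mid y)\ge(1-O(\delta))Q\qquad(y=\pm1).\tag{14}$$
For $g_y>0$ this follows from (13). For $g_y=0$ the event is certain and $c_y\ge Q$.

Now take any $k$-sparse classifier, and choose $K$ to contain its support. The hinge loss is convex in $v$, and $\zeta$ is exchangeable. Averaging $v$ over the permutations of $K$ therefore increases neither expected class loss, so we may assume $v=(W\sqrt d/k)\mathbf 1_K$ for some real $W$.

On the event in (14), the loss equals $(H_y)_+$, where
$$H_y=1-W(\gamma'-2g_y)+yb.$$
Since $g_++g_-=\gamma'$, we have $H_++H_-=2$. By (14), the weighted expected loss is at least $(1-O(\delta))2Q$. ∎
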